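\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Tree Tensor Manifolds with Shared Cores:\\ Classification and Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider tree tensor decompositions in which prescribed groups of cores must coincide. Molozhavenko and Rakhuba showed that one such format, the extended tensor train with a shared factor (SF-ETT), gives a smooth manifold and admits quasi-optimal rounding. We determine which sharing patterns have these properties. If sharing a core entails sharing the whole subtree below it, then the fixed-rank tensors form a smooth manifold for all ranks. For any other pattern and any uniform rank $r\ge3$, they do not form even a topological manifold, and no rounding is quasi-optimal. For patterns of the first kind we give a polynomial-time rounding algorithm with constant $\sqrt{(1+\eps)(r+1)}$, where $r$ is the largest target rank. The previous SF-ETT constant grows linearly with the order of the tensor. Some dependence on the rank is necessary unless $\mathrm P=\mathrm{NP}$.
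\end{abstract}

\section{Introduction}

Tree tensor formats store a $d$-dimensional array as a contraction of small cores placed at the vertices of a tree. They include the Tucker, Tensor Train (TT), Extended Tensor Train (ETT) and Hierarchical Tucker (HT) decompositions \citep{oseledets,hk}. Optimization in these formats rests on two facts: tensors of fixed rank form a smooth manifold, and any tensor can be rounded to a given rank with nearly the best possible error.

Storage can be reduced further by using one core at several vertices, at the price of multilinearity. \citet{mr} proved that both facts survive in the SF-ETT format, where a single group of ETT factors is shared. Their Theorem~5 gives smoothness, and their Theorem~2 gives a rounding with the quasi-optimality constant
\begin{equation}\label{eq:old}
C(d)=\sqrt d+\sqrt{d(d-1)}+\sqrt{d-1}.
\end{equation}
Other constraints are just as natural. One may share several groups of factors, repeat a TT-core, or use one core on each level of a binary tree. We show that the first and the third preserve both facts, while the second destroys both.

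\paragraph{Contributions}
Call a sharing pattern \emph{hereditary} if, whenever two vertices share a core, so do their corresponding children. Our main result, Theorem~\ref{thm:main}, states that heredity is equivalent to each of the following: smoothness of the fixed-rank sets, closedness of the bounded-rank sets, and existence of a quasi-optimal rounding. It extends the smoothness theorem from SF-ETT to all hereditary patterns on all trees, and shows that the theorem holds for no other pattern.

We also improve \eqref{eq:old}. For every hereditary pattern and $\eps\in(0,1]$ we round to the exact target ranks in polynomial time. For SF-ETT the constant becomes
\[
\min\Bigl\{\sqrt{2d-1},\ \sqrt{(1+\eps)(r_{\max}+1)}\Bigr\},
\]
where $r_{\max}$ is the largest target rank. The first term follows from a standard argument. The second does not depend on $d$ and needs a new algorithm, since choosing the shared factor by a single SVD can lose a factor of order $\sqrt d$ already at rank two. We complement this by showing that an absolute constant is NP-hard to achieve.

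\paragraph{Outline}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} recalls tree formats. Section~\ref{sec:format} defines sharing patterns, computes their ranks and treats rounding. Section~\ref{sec:manifold} proves smoothness and its converse. Appendix~\ref{app:hard} contains the hardness proof. Appendix~\ref{app:unrooted} extends the classification to cores that are shared up to an arbitrary transposition.

\section{Related work}\label{sec:related}

Without sharing, the manifold structure is due to \citet{holtz} for TT and to \citet{uv} for HT. We use the description through nested subspaces and Grassmannians; see \citet{falco}. Smoothness with one shared factor was proved by \citet{par} for the Tucker format. \citet{mr} obtained the SF-ETT manifold by intersecting that manifold transversally with the ETT manifold. Injective uniform matrix product states were studied geometrically by \citet{haegeman}.

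Unshared tree formats are closed. Failure of closedness is known for networks with loops \citep{lqy}, including rings with one repeated core \citep{cms,blf}. Like those works, we use a family of diverging cores. Our examples have no loops and lie arbitrarily close to a tensor of full rank.

The classical SVD-based roundings have constants of order $\sqrt d$ \citep{dlv,grasedyck,oseledets}, and the constant for the shared-factor Tucker format is $\sqrt d$ \citep{par}. \citet{fg} showed that the bound for the higher-order SVD is tight, and \citet[Problem~6.1]{amsel} asked for better algorithms. Smaller errors are possible with enlarged ranks or with running time exponential in the ranks \citep{mwz}.

The result closest to our rounding is that of \citet[Corollary~C.9]{cc}. Their sweep subtracts the first discarded squared singular value from the retained ones, as in Frequent Directions \citep{liberty}. It returns a TT tensor of rank $K$ whose squared error is within $(K+1)/(K+1-D)$ of the best at rank $D\le K$. They also extend the sweep to trees. For $K=D=r$ the constant is $\sqrt{r+1}$, so we claim no new constant for unshared formats, and the use of shrinkage with a telescoping loss of norm is theirs. Their sweep chooses a different matrix at each vertex and thus violates sharing. Applying one such shrinkage to all shared modes does not work either (Remark~\ref{rem:one}). Our addition is Lemma~\ref{lem:class}, which handles any number of modes with a single matrix.

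\section{Preliminaries}\label{sec:prelim}

All spaces are real, and $\|\cdot\|$ is the Frobenius norm. A \emph{contraction} is a matrix of spectral norm at most one. The symbol $\preceq$ denotes the positive semidefinite order. Eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of a positive semidefinite matrix are continued by zeros.

\subsection{Trees and matricizations}

Let $T$ be a tree with $|T|$ vertices and a root $o$ that has at least two children. The children $v_1,\dots,v_k$ of each vertex $v$ are ordered, and $T_v$ is the subtree formed by $v$ and its descendants. The $d$ leaves correspond to the modes of a tensor. Put $H_v=\R^{n_v}$ for a leaf and $H_v=H_{v_1}\otimes\dots\otimes H_{v_k}$ otherwise.

For $\X\in H_o$, the matricization $\X_{(v)}$ has rows indexed by the modes in $T_v$ and columns indexed by the other modes. The orthogonal projector onto $\im\X_{(v_j)}$, applied in the factor $H_{v_j}$, fixes $\X$. Hence
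\begin{equation}\label{eq:nested}
\im\X_{(v)}\subseteq\im\X_{(v_1)}\otimes\dots\otimes\im\X_{(v_k)}.
\end{equation}

\subsection{Tree tensor formats}

Let $\br=(r_v)$ be positive integers with $r_o=1$. Put $N_v=n_v$ for a leaf and $N_v=r_{v_1}\cdots r_{v_k}$ otherwise. Cores $W_v\in\R^{N_v\times r_v}$ define \emph{frames} $U_v$ and a tensor $\X$ by
\[
U_v=\hat U_vW_v,\qquad \hat U_v=U_{v_1}\otimes\dots\otimes U_{v_k},\qquad \X=U_o,
\]
with $\hat U_v=I$ at a leaf. We also view $W_v$ as an array with one index for each edge at $v$, and with the mode index if $v$ is a leaf. By construction,
\begin{equation}\label{eq:frame}
\im\X_{(v)}\subseteq\im U_v .
\end{equation}
For invertible $r_v\times r_v$ matrices $g_v$ with $g_o=1$, the \emph{gauge transformation}
\begin{equation}\label{eq:gauge}
W_v\mapsto(g_{v_1}^{-1}\otimes\dots\otimes g_{v_k}^{-1})\,W_v\,g_v
\end{equation}
replaces $U_v$ by $U_vg_v$ and preserves $\X$. Conversely, if $\rank\X_{(v)}=r_v$ for all $v$, then any two representations of $\X$ with ranks $\br$ differ by \eqref{eq:gauge}. Indeed, by \eqref{eq:frame} their frames are bases of the same spaces, and injective frames determine the cores.

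The ETT tree consists of $d$ leaves and vertices $w_1,\dots,w_d=o$. The only child of $w_1$ is leaf $1$, and for $i>1$ the children of $w_i$ are $w_{i-1}$ and leaf $i$. The leaves carry the Tucker factors and the vertices $w_i$ carry the TT-cores. Here $|T|=2d$.

\section{Tree decompositions with shared cores}\label{sec:format}

\begin{definition}\label{def:pattern}
A \emph{sharing pattern} is an equivalence relation $\sim$ on the vertices of $T$ such that
\begin{enumerate}
\item[(i)] equivalent vertices have equally many children, and $o$ is equivalent only to itself;
\item[(ii)] if $u\sim v$ have exactly one child each, then $u_1\sim v_1$.
\end{enumerate}
It is \emph{hereditary} if $u\sim v$ implies $u_j\sim v_j$ for all $j$.
\end{definition}

A vertex with one child carries just a matrix on an edge, and an equality of two such matrices can often be absorbed into the neighbouring cores. Condition (ii) sets this degenerate case aside. It is automatic for the Tucker, ETT and HT trees.

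We always assume that the sizes are \emph{compatible}: $u\sim v$ implies $r_u=r_v$, $r_{u_j}=r_{v_j}$ for all $j$, and $n_u=n_v$ for leaves. Let $\M_\le(\br)$ be the set of tensors that have a representation with ranks $\br$ in which $W_u=W_v$ whenever $u\sim v$. The \emph{fixed-rank set} $\M(\br)$ consists of the nonzero tensors in $\M_\le(\br)$ that lie in no $\M_\le(\br')$ with $\br'\le\br$ componentwise and $\br'\neq\br$. A map $P\colon H_o\to\M_\le(\br)$ is a \emph{quasi-optimal rounding} with constant $C$ if
\[
\|\X-P(\X)\|\le C\dist(\X,\M_\le(\br))\qquad\text{for all }\X\in H_o.
\]

SF-ETT is the hereditary pattern on the ETT tree in which one group of leaves is identified. Another hereditary pattern identifies all vertices on each level of a complete binary tree. With ranks $r$ and mode size $n$, it has only $\mathcal O(nr+r^3\log d)$ parameters.

For the rest of this section the pattern is hereditary. By induction, $|T_v|$, $H_v$ and the frames of a shared representation depend only on the class $c$ of $v$. We write $H_c,U_c,\hat U_c,r_c,N_c$ accordingly, and $c_j$ for the class of the $j$th children. Unless stated otherwise, $c$ ranges over the classes other than $\{o\}$.

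\subsection{Ranks}

The following extends the rank formula of \citet[Theorem~1]{mr}. Put
\[
G_c(\X)=\sum_{v\in c}\X_{(v)}\X_{(v)}^\top,\qquad V_c(\X)=\im G_c(\X)=\sum_{v\in c}\im\X_{(v)}\subseteq H_c .
\]

\begin{proposition}\label{prop:rank}
A tensor $\X$ lies in $\M_\le(\br)$ if and only if $\rank G_c(\X)\le r_c$ for all $c$. It lies in $\M(\br)$ if and only if equality holds for all $c$. In particular, $\M_\le(\br)$ is closed.
\end{proposition}

\begin{proof}
A shared representation gives $V_c(\X)\subseteq\im U_c$ by \eqref{eq:frame}. Conversely, summing \eqref{eq:nested} over $v\in c$ gives
\begin{equation}\label{eq:nestedc}
V_c(\X)\subseteq V_{c_1}(\X)\otimes\dots\otimes V_{c_k}(\X)
\end{equation}
for every class of non-leaves, including $\{o\}$. Take orthonormal bases $U_c$ of $V_c(\X)$ and $U_o=\X$. By \eqref{eq:nestedc}, the cores $W_c=\hat U_c^\top U_c$ and $W_o=\hat U_o^\top\X$ represent $\X$ with ranks $\dim V_c(\X)$. Larger ranks are obtained by padding with zeros. Thus $(\dim V_c(\X))_c$ is the least rank tuple of a nonzero $\X$. Closedness holds because an upper bound on matrix rank is a closed condition.
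\end{proof}

\subsection{Damped SVD and rounding}\label{sec:round}

We first treat a single class. Let $\Y\in(\R^N)^{\otimes m}\otimes K$, where the first $m$ modes must share a factor of rank $r\ge1$ and the Euclidean space $K$ collects the other modes. For a matrix $A$ with $N$ columns write $A^{[m]}=A^{\otimes m}\otimes I_K$. Define
\[
M(\Y)=\begin{bmatrix}\Y_{(1)}&\cdots&\Y_{(m)}\end{bmatrix},\qquad G(\Y)=M(\Y)M(\Y)^\top,\qquad \tau(\Y)=\sum_{i>r}\lambda_i(G(\Y)).
\]
The set $\mathcal S=\{\Z:\rank M(\Z)\le r\}$ is closed. It is invariant under $A^{[m]}$ for every square $A$, since $\im M(A^{[m]}\Z)\subseteq A\im M(\Z)$.

\begin{lemma}\label{lem:sandwich}
Let $0\preceq B\preceq\eta I$ with $\eta\le1$, and let $S=(I-B)^{1/2}$. Then for every $\Y$,
\[
(1-\eta)^{m-1}\|B^{1/2}M(\Y)\|^2\le\|\Y\|^2-\|S^{[m]}\Y\|^2\le\|B^{1/2}M(\Y)\|^2 .
\]
\end{lemma}

\begin{proof}
We have
\[
I-(I-B)^{\otimes m}=\sum_{i=1}^m(I-B)^{\otimes(i-1)}\otimes B\otimes I^{\otimes(m-i)}
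\]
and $(1-\eta)^{m-1}I\preceq(I-B)^{\otimes(i-1)}\preceq I$. Evaluate the quadratic forms at $\Y$ and use $\sum_i\|B^{1/2}\Y_{(i)}\|^2=\|B^{1/2}M(\Y)\|^2$.
\end{proof}

Let $Q(\Y)$ consist of $\min(r,N)$ leading orthonormal eigenvectors of $G(\Y)$. The upper bound of the lemma with $B=I-Q(\Y)Q(\Y)^\top$, and the Eckart--Young theorem for $M(\Y)$, give the usual estimates
\begin{equation}\label{eq:hosvd}
\dist^2(\Y,\mathcal S)\le\|\Y\|^2-\|(Q(\Y)^\top)^{[m]}\Y\|^2\le\tau(\Y)\le m\dist^2(\Y,\mathcal S).
\end{equation}

To avoid the factor $m$, we damp $\Y$ in many small steps before truncating it. For $\eps\in(0,1]$ set
\begin{equation}\label{eq:par}
\eta=\frac{\eps}{4m},\qquad L=\Bigl\lceil\frac{11m}{\eps}\ln\frac{2m}{\eps}\Bigr\rceil .
\end{equation}
Let $G(\Y)=\sum_{i=1}^N\lambda_iq_iq_i^\top$ be a spectral decomposition and $\mu=\lambda_{r+1}$. Define
\begin{equation}\label{eq:damp}
B(\Y)=\eta\sum_{i=1}^N\frac{\mu}{\max(\lambda_i,\mu)}\,q_iq_i^\top,\qquad S(\Y)=(I-B(\Y))^{1/2},
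\end{equation}
with $B(\Y)=0$ if $\mu=0$.

\begin{lemma}\label{lem:class}
Let $\Y_0=\Y$, $S_s=S(\Y_s)$ and $\Y_{s+1}=S_s^{[m]}\Y_s$. The matrix $R=Q(\Y_L)^\top S_{L-1}\cdots S_0$ is a contraction with at most $r$ rows, and for every $\Z\in\mathcal S$,
\[
\|\Y\|^2-\|R^{[m]}\Y\|^2\le(1+\eps)(r+1)\Bigl(\|\Y-\Z\|^2-\|R^{[m]}(\Y-\Z)\|^2\Bigr).
\]
\end{lemma}

\begin{proof}
All factors of $R$ are contractions. Write $\tau_s=\tau(\Y_s)$, $B_s=B(\Y_s)$ and $\theta=1-\eps/4$. Bernoulli's inequality gives $(1-\eta)^{m-1}\ge\theta\ge3/4$.

Consider step $s$, and let $\lambda_i$ and $\mu$ refer to $G(\Y_s)$. The squared singular values of $B_s^{1/2}M(\Y_s)$ are $\eta\min(\lambda_i,\mu)$. Their sum is $\eta(r\mu+\tau_s)$, and $\mu\le\tau_s$. The upper bound in Lemma~\ref{lem:sandwich} gives
\begin{equation}\label{eq:loss}
\|\Y_s\|^2-\|\Y_{s+1}\|^2\le(r+1)\eta\tau_s .
\end{equation}
Their sum over $i>r$ is $\eta\tau_s$. For any $\Z'\in\mathcal S$ the matrix $B_s^{1/2}M(\Z')$ has rank at most $r$. The lower bound in Lemma~\ref{lem:sandwich} and the Eckart--Young theorem therefore give
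\begin{equation}\label{eq:gain}
\|\Y_s-\Z'\|^2-\|\Y_{s+1}-S_s^{[m]}\Z'\|^2\ge\theta\,\|B_s^{1/2}M(\Y_s)-B_s^{1/2}M(\Z')\|^2\ge\theta\eta\tau_s .
\end{equation}

Next we show that the final truncation costs little. Take for $\Z'$ a nearest point of $\mathcal S$ to $\Y_s$. Since $S_s^{[m]}\Z'\in\mathcal S$, inequalities \eqref{eq:gain} and \eqref{eq:hosvd} imply
\[
\dist^2(\Y_{s+1},\mathcal S)\le(1-\theta\eta)\dist^2(\Y_s,\mathcal S).
\]
By \eqref{eq:par} we have $\theta\eta L\ge2\ln(2m/\eps)$. Using \eqref{eq:hosvd} at steps $L$ and $0$, we get
\[
\tau_L\le me^{-\theta\eta L}\tau_0\le\eps\eta\tau_0\le\eps\Sigma,\qquad\text{where }\Sigma=\eta\sum_{s<L}\tau_s .
\]

Summing \eqref{eq:loss} and applying \eqref{eq:hosvd} to $\Y_L$ yields
\[
\|\Y\|^2-\|R^{[m]}\Y\|^2\le(r+1+\eps)\Sigma .
\]
Now sum \eqref{eq:gain} with $\Z'=(S_{s-1}\cdots S_0)^{[m]}\Z$. As $Q(\Y_L)^\top$ is a contraction,
\[
\|\Y-\Z\|^2-\|R^{[m]}(\Y-\Z)\|^2\ge\theta\Sigma .
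\]
Finally, $r+1+\eps\le(1+\eps/2)(r+1)\le\theta(1+\eps)(r+1)$ for $r\ge1$ and $\eps\le1$.
\end{proof}

Algorithm~\ref{alg} applies this construction to one class after another. Its \emph{undamped} version uses $L=0$. When counting operations we assume exact arithmetic and assign the usual cost to the SVD.

\begin{algorithm}[ht]
\caption{Damped rounding}\label{alg}
\begin{algorithmic}[1]
\Require $\X\in H_o$, a hereditary pattern, target ranks $\br$, and $\eps\in(0,1]$.
\Ensure Cores of a tensor in $\M_\le(\br)$.
\State $\Y:=\X$
\For{each class $c\ne\{o\}$, in order of nondecreasing subtree size}
\State for each non-leaf $v\in c$, merge the modes of $v_1,\dots,v_k$ into the mode of $v$
\State regard the modes of $c$ as the shared modes; set $m:=|c|$, $r:=r_c$, and $\eta,L$ by \eqref{eq:par}
\For{$s=0,\dots,L-1$}
\State $S_s:=S(\Y)$ by \eqref{eq:damp}; \quad $\Y:=S_s^{[m]}\Y$
\EndFor
\State $Q:=Q(\Y)$; \quad $\Y:=(Q^\top)^{[m]}\Y$; \quad $W_c:=S_0\cdots S_{L-1}Q$
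\EndFor
\State \Return the cores $W_c$ and $W_o:=\Y$, padded with zeros if necessary
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:round}
Let the pattern be hereditary and $r_{\max}=\max_cr_c$. Run Algorithm~\ref{alg} and its undamped version, and let $P(\X)$ be the output with the larger $\|W_o\|$. Then
\[
\|\X-P(\X)\|\le\min\Bigl\{\sqrt{|T|-1},\ \sqrt{(1+\eps)(r_{\max}+1)}\Bigr\}\dist(\X,\M_\le(\br)).
\]
For a dense input the cost is polynomial in the input and output sizes and in $1/\eps$. In the SF-ETT case, suppose that $\X$ is given in that format, with mode sizes at most $n$ and all input and target ranks at most $\rho$. Then the same bound is attained in
\[
\mathcal O\bigl((d_t+1)n\rho^2+\eps^{-1}d^2\rho^4\log(d/\eps)\bigr)
\]
operations, where $d_t$ is the number of unshared factors.
\end{theorem}

\begin{proof}
By heredity, the merged modes of a class have equal sizes, so the algorithm is well defined. After $c$ is processed, the total map applied in $H_v$ is $U_c^\top$ for each $v\in c$. The final working tensor is thus $\Y_*=\hat U_o^\top\X$, and $\hat U_o$ is a contraction. Expanding the square shows that, for any root core $W$,
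\begin{equation}\label{eq:root}
\|\X-\hat U_oW\|^2\le\|\X\|^2-\|\Y_*\|^2+\|\Y_*-W\|^2 .
\end{equation}
The algorithm takes $W=\Y_*$, so it suffices to bound $\|\X\|^2-\|\Y_*\|^2$.

Fix $\Z\in\M_\le(\br)$ and apply to it the same linear maps as the algorithm applies to $\X$. Let $\Y$ and $\Z'$ be the images of $\X$ and $\Z$ when class $c$ is reached. For $v\in c$, the vertices already processed are all proper descendants of $v$ and some vertices whose subtrees are disjoint from $T_v$. Hence $\Z'_{(v)}=\hat U_c^\top\Z_{(v)}K_v$ for some matrix $K_v$. The left factor is the same for all $v\in c$, so
\[
\im M(\Z')\subseteq\hat U_c^\top V_c(\Z).
\]
By Proposition~\ref{prop:rank}, $\Z'\in\mathcal S$, and Lemma~\ref{lem:class} applies. The difference on its right-hand side is nonnegative, so we may replace $r_c$ by $r_{\max}$. Both sides then telescope over the classes:
\begin{equation}\label{eq:total}
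\|\X\|^2-\|\Y_*\|^2\le(1+\eps)(r_{\max}+1)\Bigl(\|\X-\Z\|^2-\|\Y_*-\hat U_o^\top\Z\|^2\Bigr).
\end{equation}
In the undamped run, \eqref{eq:hosvd} bounds the loss at class $c$ by $|c|\,\|\Y-\Z'\|^2\le|c|\,\|\X-\Z\|^2$, and $\sum_c|c|=|T|-1$. The run with the larger $\|W_o\|$ has the smaller loss. Minimizing over $\Z$ proves the error bound.

There are $\mathcal O(\eps^{-1}|T|\log(|T|/\eps))$ steps in total, and the working tensor never has more entries than $\X$. This settles the dense case.

For an SF-ETT input, first orthogonalize the $d_t+1$ distinct factors. Then round the TT core tensor, whose mode sizes are at most $\rho$, and multiply the result by the factors. This multiplication is an isometry. Both it and its transpose preserve the rank constraints, so the error bound is unchanged. Throughout the algorithm, the working tensor is a TT tensor of ranks at most $\rho$. For a class of leaves, $G(\Y)$ is obtained from two orthogonalization sweeps in $\mathcal O(d\rho^4)$ operations, as in \citet[Section~4.2]{mr}. For a class $\{w_i\}$, right orthogonalization and a thin SVD of a matrix of size at most $\rho^2\times\rho$ diagonalize $G(\Y)$. In this case $S(\Y)$ is a multiple of the identity plus a matrix of rank at most $\rho$. Each step therefore costs $\mathcal O(d\rho^4)$, including its share of forming $W_c$ from right to left.
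\end{proof}

\begin{remark}\label{rem:one}
Recomputing $G(\Y)$ between the steps is essential. Share all $d\ge3$ factors of the ETT format, let all ranks be two, and consider the example of \citet{fg},
\[
\X=\sqrt2\,e_1^{\otimes d}+\sum_{i=1}^de_3^{\otimes(i-1)}\otimes e_2\otimes e_3^{\otimes(d-i)} .
\]
The sum over $i$ lies in the format, so the optimal squared error is at most $2$. Here $G(\X)=d\diag(2,1,d-1)$. A factor spanned by the two leading eigenvectors, however they are rescaled, has range $\operatorname{span}(e_1,e_3)$ and gives squared error at least $d$. Thus the constant of the SF-ETT-SVD in \citet[Theorem~2]{mr} is at least $\sqrt{d/2}$ at these ranks. Theorem~\ref{thm:round} gives $\sqrt{3(1+\eps)}$.
\end{remark}

One cannot remove the dependence on both the order and the rank.

\begin{proposition}\label{prop:hard}
Fix $C\ge1$. Unless $\mathrm P=\mathrm{NP}$, no algorithm of polynomial bit complexity, given target ranks and an SF-ETT tensor with integer cores, always returns rational cores of a $C$-quasi-optimal approximation. This holds even when the shared rank is one less than the shared mode size.
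\end{proposition}

The proof is in Appendix~\ref{app:hard}.

\section{Manifolds of tensors with shared cores}\label{sec:manifold}

\subsection{Smoothness for hereditary patterns}

We identify $\M(\br)$ with an open subset of a vector bundle over a manifold of nested subspaces.

\begin{theorem}\label{thm:smooth}
If the pattern is hereditary and $\M(\br)$ is nonempty, then $\M(\br)$ is a smooth embedded submanifold of $H_o$, and
\[
\dim\M(\br)=N_o+\sum_{c\ne\{o\}}r_c(N_c-r_c).
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:rank} and \eqref{eq:nestedc} give $r_c\le N_c\le\dim H_c$. Let $\mathrm{Gr}$ be the product over $c$ of the Grassmannians of $r_c$-dimensional subspaces of $H_c$. For $V=(V_c)\in\mathrm{Gr}$ put $\hat V_c=H_c$ for a class of leaves, and $\hat V_c=V_{c_1}\otimes\dots\otimes V_{c_k}$ for any other class, including the root. Define
\[
\mathcal F=\{V\in\mathrm{Gr}:V_c\subseteq\hat V_c\text{ for all }c\},\qquad
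\mathcal B=\{(\X,V):V\in\mathcal F,\ \X\in\hat V_o\}.
\]
Choose the subspaces one class at a time, in order of nondecreasing subtree size. Over the manifold of earlier choices, the spaces $\hat V_c$ form a smooth subbundle of rank $N_c$ of the trivial bundle with fibre $H_c$. This remains true when some of $c_1,\dots,c_k$ coincide, because the projector onto $\hat V_c$ is the tensor product of the projectors onto the $V_{c_j}$. Choosing $V_c$ means passing to the Grassmann bundle of this subbundle, which adds $r_c(N_c-r_c)$ to the dimension. By induction, $\mathcal F$ is embedded in $\mathrm{Gr}$. Hence the vector bundle $\mathcal B$ is embedded in $H_o\times\mathrm{Gr}$ and has the claimed dimension.

Consider the open set
\[
\Omega=\{\X\in H_o:\lambda_{r_c}(G_c(\X))>\lambda_{r_c+1}(G_c(\X))\text{ for all }c\}.
\]
Let $\phi\colon\Omega\to\mathrm{Gr}$ assign to $\X$ the dominant $r_c$-dimensional invariant subspaces of the matrices $G_c(\X)$. The spectral gaps make $\phi$ smooth. Its graph $\Gamma$ is therefore embedded in $H_o\times\mathrm{Gr}$, and the projection $\Gamma\to\Omega$ is a diffeomorphism.

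If $(\X,V)\in\mathcal B$, then bases of the spaces $V_c$ are frames of a shared representation of $\X$, so $V_c(\X)\subseteq V_c$. For such a pair, $\X\in\Omega$ holds exactly when $\rank G_c(\X)=r_c$ for all $c$, and then $V=\phi(\X)$. Conversely, every $\X\in\M(\br)$ lies in $\Omega$, and $(\X,\phi(\X))\in\mathcal B$ by \eqref{eq:nestedc}. Consequently,
\[
\mathcal B\cap(\Omega\times\mathrm{Gr})=\{(\X,\phi(\X)):\X\in\M(\br)\}.
\]
The left side is open in $\mathcal B$, so it is an embedded submanifold of $H_o\times\mathrm{Gr}$. It is contained in $\Gamma$ and is thus embedded in $\Gamma$. The diffeomorphism $\Gamma\to\Omega$ maps it onto $\M(\br)$.
\end{proof}

\begin{remark}
Take SF-ETT with TT-ranks $r^{tt}_i$, where $r^{tt}_0=r^{tt}_d=1$, and Tucker ranks $r^t_i$, where $r^t_i=r^t_s$ for the shared modes $i>d_t$ of size $n_s$. The dimension is
\[
\sum_{i=1}^dr^{tt}_{i-1}r^t_ir^{tt}_i-\sum_{i=1}^{d-1}(r^{tt}_i)^2+\sum_{i=1}^{d_t}r^t_i(n_i-r^t_i)+r^t_s(n_s-r^t_s).
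\]
This is one more than the value printed in \citet[Theorem~5]{mr}, where the second sum runs up to $d$. Their transversality argument takes place among tensors in which each shared mode has rank $r^t_s$ on its own. Theorem~\ref{thm:smooth} also covers the other points of the fixed-rank set, such as $e_1\otimes e_2$, whose shared rank is two and whose mode ranks are one.
\end{remark}

\subsection{Failure for all other patterns}

We now drop the assumption of heredity. Its failure can be detected by counting vertices.

\begin{lemma}\label{lem:count}
Suppose that $|b\cap T_{u_j}|=|b\cap T_{v_j}|$ for every class $b$, every pair $u\sim v$ with at least two children each, and every $j$. Then the pattern is hereditary.
\end{lemma}

\begin{proof}
First, $u\sim v$ implies $|T_u|=|T_v|$, by induction on $|T_u|$. This is clear for leaves. With two or more children it follows by summing the hypothesis over $b$ and $j$. With one child it follows from Definition~\ref{def:pattern}(ii) and the induction hypothesis.

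Now let $u\sim v$ have at least two children. Taking for $b$ the class of $u_j$, we find a vertex $x\in T_{v_j}$ with $x\sim u_j$. Then $|T_x|=|T_{u_j}|=|T_{v_j}|$, which forces $x=v_j$.
\end{proof}

An unequal count lets a gauge transformation scale the same entry of a shared core at different rates at different vertices. In the limit, the entry survives at some vertices and vanishes at the others.

\begin{theorem}\label{thm:fail}
Suppose that the pattern is not hereditary. Let $r_v=r\ge3$ for all $v\ne o$, and let all mode sizes be at least $r$. Then $\mathcal D=\sum_{a=1}^re_a\otimes\dots\otimes e_a$ lies in $\M(\br)$, and every neighbourhood of $\mathcal D$ in $H_o$ contains a point of $\overline{\M(\br)}\setminus\M_\le(\br)$. Consequently, $\M(\br)$ is not a topological manifold, $\M_\le(\br)$ is not closed, and there is no quasi-optimal rounding with any finite constant.
\end{theorem}

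\begin{proof}
By Lemma~\ref{lem:count} there are a class $c$ of vertices with at least two children, an index $j$ and a class $b$ such that
\[
p_w=|b\cap T_{w_j}|,\qquad w\in c,
\]
is not constant. In particular, $c\ne\{o\}$. Let $p=\max_{w\in c}p_w$.

At any vertex, let $\Delta$ denote the core with entries $1$ at the positions $(a,\dots,a)$, $1\le a\le r$, and $0$ elsewhere. These cores represent $\mathcal D$ and respect the pattern. Let $E$ be the core of class $c$ with a single nonzero entry, equal to $1$. Its index on the edge to the $j$th child is $1$, its index on the edge to the parent is $2$, and its remaining indices are $3$. There is at least one remaining index. For $\delta>0$ and $t\ge1$, let $\Z_{\delta,t}$ be the tensor with cores
\begin{equation}\label{eq:family}
\Delta+\delta\,t^{\,p_w-p}E\quad\text{at }w\in c,\qquad\Delta\quad\text{at all other vertices.}
\end{equation}

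Although these cores violate the pattern, $\Z_{\delta,t}\in\M_\le(\br)$. To see this, apply \eqref{eq:gauge} with
\[
g_v=\diag\bigl(t^{|b\cap T_v|},1,\dots,1\bigr),\qquad v\neq o.
\]
At a vertex $v\ne o$, the entry $(1,\dots,1)$ is multiplied by $t$ to the power $|b\cap T_v|-\sum_i|b\cap T_{v_i}|$. This exponent is $1$ for $v\in b$ and $0$ otherwise. The other entries of $\Delta$ do not change. At $w\in c$ the coefficient of $E$ is multiplied by $t^{-p_w}$ and becomes $\delta t^{-p}$. So each new core depends only on its class; the root core is unconstrained.

As $t\to\infty$, the tensor $\Z_{\delta,t}$ tends to a tensor $\Z_\delta$. Its cores are $\Delta+\delta E$ at the vertices $w\in c$ with $p_w=p$, and $\Delta$ elsewhere. Both kinds occur in $c$. Moreover, \eqref{eq:family} shows that $\Z_{\delta,t}$ and $\Z_\delta$ tend to $\mathcal D$ as $\delta\to0$, uniformly in $t\ge1$. Since the root has at least two children, $\rank\mathcal D_{(v)}=r$ for every $v\ne o$. For small $\delta$ the same holds for $\Z_\delta$ and all $\Z_{\delta,t}$. By \eqref{eq:frame}, the ranks cannot be lowered, so $\mathcal D$ and $\Z_{\delta,t}$ belong to $\M(\br)$. Hence $\Z_\delta\in\overline{\M(\br)}$.

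Suppose that $\Z_\delta\in\M_\le(\br)$ for such a $\delta$. Its shared representation differs from the one just described by a gauge transformation. Thus one core $W_c$ can be turned into both $\Delta$ and $\Delta+\delta E$ by invertible matrices acting on its indices. For a core $W$ of class $c$, let $\mathcal L(W)$ be the span of its $r\times r$ slices whose rows correspond to the $j$th child and whose columns correspond to the parent. Invertible matrices on the indices change $\mathcal L(W)$ only to $g\,\mathcal L(W)\,g'$ with $g,g'$ invertible. They therefore preserve the property of being spanned by matrices of rank one. The space $\mathcal L(\Delta)$ of diagonal matrices has this property. On the other hand,
\[
\mathcal L(\Delta+\delta E)=\operatorname{span}\bigl(\{e_ae_a^\top:a\ne3\}\cup\{e_3e_3^\top+\delta e_1e_2^\top\}\bigr).
\]
If a matrix in this space has coefficient $\alpha$ at the last generator, then its minor in rows $1,3$ and columns $2,3$ is $\delta\alpha^2$. So all its matrices of rank one have $\alpha=0$ and do not span it. This contradiction proves $\Z_\delta\notin\M_\le(\br)$.

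It follows that $\M_\le(\br)$ is not closed. Since $\dist(\Z_\delta,\M_\le(\br))=0$, no rounding is quasi-optimal at $\Z_\delta$. Finally, a compact neighbourhood of $\mathcal D$ in $\M(\br)$ would contain all $\Z_{\delta,t}$ for some small $\delta$, and hence also $\Z_\delta$. Thus $\M(\br)$, with the topology inherited from $H_o$, is not locally compact and is not a manifold.
\end{proof}

\subsection{The classification}

The preceding results combine into the main theorem.

\begin{theorem}\label{thm:main}
For a sharing pattern on a rooted tree the following are equivalent, where (b)--(e) are required for all compatible mode sizes and ranks.
\begin{enumerate}
\item[(a)] The pattern is hereditary.
\item[(b)] $\M(\br)$ is empty or a smooth embedded submanifold of $H_o$.
\item[(c)] $\M_\le(\br)$ is closed, that is, every tensor has a best approximation in it.
\item[(d)] There is a quasi-optimal rounding onto $\M_\le(\br)$ with some finite constant.
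\item[(e)] For every $\eps\in(0,1]$ there is a polynomial-time rounding onto $\M_\le(\br)$ with constant $\sqrt{(1+\eps)(r_{\max}+1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (a) implies (b) by Theorem~\ref{thm:smooth}, (c) by Proposition~\ref{prop:rank}, and (d) and (e) by Theorem~\ref{thm:round}. If (a) fails, then (b)--(e) all fail by Theorem~\ref{thm:fail}.
\end{proof}

On the ETT tree, the subtrees $T_{w_i}$ have distinct sizes. The hereditary patterns are therefore exactly the partitions of the Tucker factors into groups. Any equality between two inner TT-cores falls under Theorem~\ref{thm:fail}, whichever factors are shared. Similarly, a complete binary tree may use one core per level, but not the same core on two levels.

\section{Conclusion}

Smoothness, closedness and quasi-optimal rounding of a shared tree format are all decided by one combinatorial condition. When it holds, the rounding constant can be made independent of the order of the tensor. For SF-ETT the cost is nearly quadratic in $d$, against linear for the plain SVD rounding, and we have not tested the method numerically. Two questions remain open here: which non-hereditary patterns fail already at rank two, and how slowly an order-independent polynomial-time constant can grow with the rank.

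\appendix

\section{Hardness of rounding with an absolute constant}\label{app:hard}

We use the following theorem of \citet{bglr}, in the form given by \citet{abss}. Fix $\gamma>1$. Given subsets $A_1,\dots,A_q$ covering a finite set and a positive integer $k$, it is NP-hard to distinguish the case where some $k$ of them form a partition from the case where every cover uses at least $\gamma k$ of them. The encoding of covers by linear equations below also follows \citet{abss}.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $\Lambda=4q$ and $m=64q^4$. Let $e_0,\dots,e_{q+1}$ be the standard basis of $\R^{q+2}$, and put $f=e_{q+1}$. For each element $x$ of the ground set put $z_x=\Lambda\sum_{j:\,x\in A_j}e_j-e_0$. Consider three families of rank-one tensors:
\[
e_j^{\otimes m}\ \ (1\le j\le q),\qquad\Lambda e_j\otimes f^{\otimes(m-1)}\ \ (1\le j\le q+1),\qquad\Lambda z_x\otimes f^{\otimes(m-1)}\ \ (\text{all }x).
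\]
Let $J$ be their total number, and stack them along an unshared first mode to obtain $\X$. As a sum of $J$ rank-one terms, $\X$ has an integer SF-ETT representation of polynomial size. Take the target shared rank $q+1$, and all other target ranks equal to $J$.

Every tensor of the target format is fixed by the orthogonal projector $(I-yy^\top)^{[m]}$ on the shared modes, for some unit vector $y$. Conversely, the image of $\X$ under any such projector lies in the format. The optimal squared error is therefore the minimum over unit vectors $y$ of
\[
F(y)=\|\X\|^2-\|(I-yy^\top)^{[m]}\X\|^2 .
\]
A slice $e_j^{\otimes m}$ contributes $1-(1-y_j^2)^m$ to $F(y)$. A slice $z\otimes f^{\otimes(m-1)}$ contributes at least $\langle z,y\rangle^2$, with equality if $y\perp f$.

Suppose that the sets $A_j$, $j\in\Pi$, form a partition and $|\Pi|=k$. Take $y$ proportional to $e_0+\Lambda^{-1}\sum_{j\in\Pi}e_j$. It is orthogonal to $f$ and to all $z_x$. The first two families contribute at most $k$ each, so $F(y)\le2k$.

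Suppose instead that every cover uses at least $\gamma k$ sets, so that $q\ge\gamma k$. We claim that $F(y)\ge\gamma k/2$ for every unit $y$. We may assume $F(y)\le q$. The second family gives $1-y_0^2\le q/\Lambda^2\le1/16$, so $|y_0|\ge3/4$. The third gives $|\langle z_x,y\rangle|\le1/4$ for each $x$. Hence $\Lambda|\sum_{j:\,x\in A_j}y_j|\ge1/2$, and some $A_j$ containing $x$ has $|y_j|\ge1/(2\Lambda q)=m^{-1/2}$. The sets with $|y_j|\ge m^{-1/2}$ thus form a cover. Each contributes at least $1-e^{-1}>1/2$ through the first family, which proves the claim.

For $\gamma>4C^2$, the squared error of a $C$-quasi-optimal approximation separates the two cases. It can be computed exactly from rational cores in polynomial time.
\end{proof}

\section{Cores shared up to transposition}\label{app:unrooted}

Definition~\ref{def:pattern} always matches parent edges with parent edges. Here we lift this restriction, so that, for example, one TT-core may be the mirror image of another.

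Let $T$ be an unrooted tree with at least three vertices and with ranks on its edges. Number the edges at each vertex arbitrarily, and order the indices of its core accordingly. Let $T_{v,j}$ be the component of $T-v$ entered by the $j$th edge. An \emph{unrooted pattern} is an equivalence relation that identifies only vertices of equal degree. Equivalent vertices carry equal cores, and $\M_\le(\br)$ and $\M(\br)$ are defined as before. The pattern is \emph{balanced} if
\begin{equation}\label{eq:balanced}
|b\cap T_{u,j}|=|b\cap T_{v,j}|\qquad\text{for all }u\sim v,\text{ all }j,\text{ and all classes }b.
\end{equation}
This is automatic when $u$ and $v$ are leaves. In place of Definition~\ref{def:pattern}(ii), we assume it for vertices of degree two.

\begin{theorem}
If an unrooted pattern is balanced, then statements (b)--(e) of Theorem~\ref{thm:main} hold. Otherwise the conclusions of Theorem~\ref{thm:fail} hold, for the same ranks and mode sizes.
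\end{theorem}

\begin{proof}
Suppose that \eqref{eq:balanced} fails for a class $b$, an index $j$ and two vertices of a class $c$. Their degree is at least three. Define
\[
\omega(x)=2\cdot\mathbf 1_{x\in b}+|b|(\deg x-2),
\]
and extend $\omega$ additively to sets of vertices. It is constant on classes. Counting edges gives $\omega(T)=0$ and $\omega(T_{v,i})=2|b\cap T_{v,i}|-|b|$. Thus $p_w=\omega(T_{w,j})$ is not constant on $c$. Use the cores \eqref{eq:family} with these exponents, where the nonzero entry of $E$ has index $1$ on edge $j$, index $2$ on one other edge, and index $3$ on the rest.

Multiply the core at each $v$ along its $i$th edge by $\diag(t^{-\omega(T_{v,i})},1,\dots,1)$, for all $i$. The two matrices on an edge cancel because $\omega(T)=0$. The entry $(1,\dots,1)$ at $v$ becomes $t^{\omega(v)}$, and the coefficient of $E$ becomes $\delta t^{-p}$. Hence $\Z_{\delta,t}\in\M_\le(\br)$. The rest of the proof of Theorem~\ref{thm:fail} applies with any non-leaf as the root, the slices being taken along the two distinguished edges.

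Now let the pattern be balanced. Then $h(v)=\max_j|T_{v,j}|$ is constant on classes. By Jordan's centroid theorem, $h(v)\le|T|/2$ holds either for exactly one vertex or for exactly two adjacent vertices $x,y$. In the first case, take that vertex as the root; it is alone in its class. In the second case, insert a root on the edge $xy$ and give it the identity matrix as its core. From every non-root vertex $v$, the edge towards the root enters the unique largest component $T_{v,j}$. Equivalent vertices therefore have parent edges with the same number. Condition \eqref{eq:balanced} now gives equal counts in all corresponding child subtrees, and the argument of Lemma~\ref{lem:count} shows that the rooted pattern is hereditary. This settles the first case.

In the second case, suppose first that $x\not\sim y$. Then $x$ is alone in its class, and any root core can be absorbed into $W_x$. So $\M_\le(\br)$ is the rooted format with $r_x=r_y$. The fixed-rank sets agree as well, since the least ranks at $x$ and $y$ both equal $\rank\X_{(x)}$.

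If $x\sim y$, their class is $\{x,y\}$, and $\X_{(x)}=U_xU_x^\top$. Any symmetric positive semidefinite root core $W$ can be absorbed by replacing $W_x$ with $W_xW^{1/2}$. Hence the format consists of those tensors of the rooted format for which $\X_{(x)}$ is symmetric positive semidefinite. It is closed, and its least ranks are those of Proposition~\ref{prop:rank}.

For smoothness, repeat the proof of Theorem~\ref{thm:smooth} with each fibre $\hat V_o=V_{\{x,y\}}\otimes V_{\{x,y\}}$ replaced by its positive definite elements. These form an open subset of the subbundle of symmetric elements. For rounding, run Algorithm~\ref{alg} and take as root core the symmetric positive semidefinite matrix $W$ nearest to $\Y_*$. For any $\Z$ in the format, $\hat U_o^\top\Z$ is the positive semidefinite matrix $U_x^\top\Z_{(x)}U_x$. Thus $\|\Y_*-W\|\le\|\Y_*-\hat U_o^\top\Z\|$, and \eqref{eq:root} and \eqref{eq:total} give the constant $\sqrt{(1+\eps)(r_{\max}+1)}$.
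\end{proof}

\end{document}
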